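# Asymptotic Bayesian Generalization Error in Stochastic Matrix Factorization of a Subsampled Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic matrix factorization (SMF) writes the transition matrix of a Markov chain on $M$ states as a product $AB$ of two stochastic matrices with $H<M$ hidden states. Its Bayesian generalization error is known when single transitions are observed.

A chain is often recorded only at every $k$-th step. The model is then $(AB)^k$, and its set of true parameters includes nilpotent matrices of many Jordan types.

We study the real log canonical threshold (RLCT) of this model for a generic true chain with $H-h$ hidden states. We prove that the $h$ redundant states contribute exactly $h(h+1)/(4(k-h))$ when $k\ge h(h+3)/2$, and that this threshold on $k$ is sharp. For every $k\ge2$ we bound their contribution from both sides, independently of $M$. Beyond the threshold, the posterior concentrates on chains with a nilpotent Jordan block of the largest possible size, although the true chain is diagonalizable.

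## 1 Introduction

### 1.1 Stochastic Matrix Factorization

A matrix is stochastic if its columns are probability vectors. Hayashi and Watanabe [1] showed that SMF and latent Dirichlet allocation have the same RLCT, and they bounded it from above. Hayashi [2] later found the exact value by reduction to reduced rank regression [3].

Section 5.3 of [1] applies SMF to Markov chains. In one step, the chain moves to a hidden state according to $B$ and returns to a visible state according to $A$. That application assumes that input and output are one step apart.

### 1.2 Subsampled Markov Chains

A process that moves daily may be surveyed monthly, so that the data describe a power of the transition matrix. Recovering the chain is the classical problem of stochastic roots [4]. We ask the corresponding question of learning theory: *how does the Bayesian generalization error of SMF depend on the lag $k$ between observations?*

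The matrix $(AB)^k=A\cdot B(AB)^{k-1}$ is again an SMF with $H$ hidden states, so one might expect no dependence. However, at lag $k$ a redundant component is invisible as soon as its $k$-th power vanishes. This changes both the learning curve and the location of the posterior.

### 1.3 Bayesian Learning Theory

The RLCT is the leading coefficient of the Bayesian learning curve [5]. It is known for products of independently parametrized matrices [3,6,7]. Recent work treats such products by arcs [8] and under non-negativity constraints [9]. These calculations put one factor into normal form while keeping the others free, which is impossible when the factors are equal.

Powers of random matrices have been studied through their eigenvalues [10] and their smallest singular value [11]. We need the probability that the whole power is small. To our knowledge, its exponent has not been computed.

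### 1.4 Main Contribution and Structure of Paper

1. We determine the RLCT for every lag above a sharp threshold, and bound it from both sides for the other lags.
2. We identify the Jordan type selected by the posterior above that threshold.

Section 2 states the results, Section 3 collects the tools, and Section 4 gives the proofs. Section 5 discusses tightness and what remains open. Four lemmas are proved in the Appendix.

## 2 Framework and Main Result

### 2.1 Framework of Bayesian Learning

Let $\mathrm S(M,H)$ be the set of $M\times H$ stochastic matrices. Fix $1\le H_0<H<M$ and a lag $k\ge 2$, and put
$$h=H-H_0,\qquad m=M-H_0,\qquad d_0=H_0(2M-H_0)-M .$$
Thus $m>h\ge1$. The true transition matrix is $C_0=A_0B_0$, where $A_0\in \mathrm S(M,H_0)$ and $B_0\in\mathrm S(H_0,M)$.

**Assumption.** The entries of $A_0,B_0$ are positive, and the eigenvalues of $B_0A_0$ are nonzero and have distinct $k$-th powers.

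The eigenvalue condition is automatic for $H_0=1$. For almost every $(A_0,B_0)$, it holds for all $k$.

Fix $\eta>0$ smaller than all entries of $A_0$ and $B_0/(h+1)$. The parameter set $W$ consists of the pairs in $\mathrm S(M,H)\times\mathrm S(H,M)$ whose entries are at least $\eta$. The prior is smooth and positive on $W$.

We observe $n$ independent pairs of states $(j,i)$. The initial state $j$ has a fixed positive distribution. The true distribution and the model are
$$q(i|j)=(C_0^k)_{ij},\qquad p(i|j,A,B)=((AB)^k)_{ij}.$$
The generalization error $G_n$ is the Kullback–Leibler divergence from $q$ to the Bayesian predictive distribution, averaged over $j$. We write $F_n$ for the negative log marginal likelihood and $S_n$ for the empirical entropy.

### 2.2 Relationship between Algebraic Geometry and Learning Theory

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that do not depend on the small parameters $\varepsilon,\delta$ or on $n$.

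**Theorem 1 (Watanabe [5]).** Let $F\ge0$ be a nonzero analytic function with a zero on a compact polytope or ball. Let $-\lambda$ be the largest pole of $\int F^z\,dw$ and $\mu$ its order. Then
$$\mathrm{vol}\{F\le\varepsilon^2\}\asymp\varepsilon^{2\lambda}(\log1/\varepsilon)^{\mu-1}.$$
Suppose that $F$ is comparable to the Kullback–Leibler divergence of a realizable model on a finite sample space, with positive analytic probabilities and a smooth positive prior. Then
$$\mathbb E[G_n]=\frac\lambda n+o\!\left(\frac1n\right),\qquad F_n=nS_n+\lambda\log n-(\mu-1)\log\log n+O_p(1).$$

We call $\lambda$ the RLCT of $F$ and $\mu$ its multiplicity. In our model all probabilities are at least $\eta$. Hence, as in [1], the divergence is comparable to
$$\Phi(A,B)=\|(AB)^k-C_0^k\|_F^2 .$$
Below, $\|\cdot\|$ denotes the operator norm. The choice of norm does not affect volume exponents.

### 2.3 Main Theorem

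**Definition 2.** Let $\lambda$ be the RLCT of $\Phi$ on $W$. Let $\rho$ be the RLCT of $\|(UV)^k\|_F^2$, where $(U,V)\in\mathbb R^{m\times h}\times\mathbb R^{h\times m}$ ranges over a ball centered at the origin. By homogeneity, the radius is irrelevant.

**Theorem 3 (Reduction).** We have $\lambda=d_0/2+\rho$, and the two multiplicities agree.

**Theorem 4 (Main Theorem).** For every $k\ge2$,
$$\frac{h(h+1)}{4k}\ \le\ \rho\ \le\ \bar\rho:=\min_{r\in\mathbb N,\ h/k<r\le h}\ \frac{hr(h+r)}{4(rk-h)}. \tag{1}$$

**(a)** If $k\ge h(h+3)/2$, then
$$\rho=\bar\rho=\frac{h(h+1)}{4(k-h)}. \tag{2}$$
The multiplicity is $1$ if $k>h(h+3)/2$. If $h<k<h(h+3)/2$, then $\rho$ is strictly smaller than the right side of (2).

**(b)** Suppose $m\ge2h(h+1)$. If $k\in\{2,3\}$ or $(h,k)=(2,4)$, then $\rho=\bar\rho=h^2/(2(k-1))$.

**(c)** Suppose $m\ge2h$ and $k\ge3$, and put $t=\sqrt{k+1}$. Then
$$\rho\ \ge\ \frac{(t+3)h^2}{4t^2(t+1)}-\frac{3h}2,\qquad\text{while}\qquad \lim_{h\to\infty}\frac{\bar\rho}{h^2}=\frac1{4(t-1)^2}.$$
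The two coefficients of $h^2$ differ by a factor of at most $1+5/k$.

Theorems 1, 3 and 4 give the learning curve.

**Theorem 5.** If $k>h(h+3)/2$, then $\mathbb E[G_n]=\lambda/n+o(1/n)$ and $F_n=nS_n+\lambda\log n+O_p(1)$, where
$$\lambda=\frac{H_0(2M-H_0)-M}{2}+\frac{h(h+1)}{4(k-h)}.$$

To locate the posterior, let $D_j(A,B)$ be the distance from $(AB)^j$ to the matrices of rank at most $H_0$. For the true chain, $D_j=0$ for all $j\ge1$.

**Theorem 6 (Spurious memory).** Suppose $k>h(h+3)/2$, and draw $(A,B)$ from the posterior. As $n\to\infty$,
$$D_{h+1}(A,B)=o_p(1),\qquad \frac1{D_h(A,B)}=O_p(1).$$

For example, if $H_0=1$, successive states of the true chain are independent. A chain drawn from the posterior nevertheless has a non-vanishing dependence across $h$ steps, and loses it at step $h+1$.

## 3 Preparations

For $x\in\mathbb C^h$, put $\Delta(x)=\prod_{i<j}(x_i-x_j)$, and let $\tau=h(h+1)/2$. Unless a domain is specified, volumes and integrals are taken over an arbitrary bounded set.

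The first proposition is a weighted form of the known inequality between real and complex thresholds; see [12] and [8, Section 2.2].

**Proposition 7.** Let $f,g$ be nonzero real polynomial maps on $\mathbb R^d$, and let $\sigma\ge0$. Then
$$\int_{\mathbb C^d,\ \|f\|\le\varepsilon}\|g\|^{-2\sigma}\lesssim\varepsilon^{2c}\quad\Longrightarrow\quad\int_{\mathbb R^d,\ \|f\|\le\varepsilon}\|g\|^{-\sigma}\lesssim\varepsilon^{c}.$$

*Proof.* Take a common log resolution, defined over $\mathbb R$, of the ideals of $f$ and $g$. By properness, finitely many real charts suffice. We may assume that each extends to a complex unit polydisc on which $\|f\|\asymp|u^\alpha|$, $\|g\|\asymp|u^\beta|$, and the Jacobian has modulus $\asymp|u^\gamma|$. Put
$$J(\varepsilon)=\int_{[0,1]^d,\ v^\alpha\le\varepsilon}v^{\gamma-\sigma\beta}\,dv.$$
The real chart contributes $\lesssim J(C\varepsilon)$. Substituting $v_i=|u_i|^2$ shows that $J(\varepsilon)$ is comparable to the complex integral over $\{|u^\alpha|\le\sqrt\varepsilon\}$. The resolution is injective off a null set, so $J(\varepsilon)\lesssim\varepsilon^c$. ∎

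A squarefree leading monomial is a familiar certificate of mild singularities [13]. We use the following elementary version.

**Proposition 8.** Let $0<\theta<1$. Suppose that the lexicographic leading term of $F\in\mathbb C[z_1,\dots,z_d]$ is $a$ times a product of distinct variables. Then $\int|F|^{-2\theta}dz\le C|a|^{-2\theta}$, with $C$ independent of $F$.

*Proof.* Either $F$ does not involve $z_1$, or $F=z_1F_1+F_0$, where $F_0,F_1$ do not involve $z_1$ and $F_1$ satisfies the hypothesis. The integral of $|z_1-y|^{-2\theta}$ over a fixed disc is bounded uniformly in $y$. Integrate in $z_1$ and use induction. ∎

We also need the known Jacobians of Schur decompositions [14,15].

**Proposition 9.** In the following, $T,T_1,T_2$ are upper triangular $h\times h$ matrices.

1. Let $x$ be the diagonal of $T$. Up to a constant, Lebesgue measure in the complex coordinates $X=QTQ^*$ is $|\Delta(x)|^2\,dT\,dQ$. Modulo diagonal unitaries, a generic $X$ has one such form for each ordering of its eigenvalues. For real $X$ with real eigenvalues and orthogonal $Q$, the factor is $|\Delta(x)|$.
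2. Complex $U,V$ can be written, with unitary $Q_1,Q_2$, as
$$U=Q_1\begin{pmatrix}T_1\\0\end{pmatrix}Q_2^*,\qquad V=Q_2\,(T_2\ \ L)\,Q_1^*.$$
Let $a,b$ be the diagonals of $T_1,T_2$, and put $x_i=a_ib_i$. For functions independent of $Q_1,Q_2$, Lebesgue measure reduces to a constant multiple of
$$|\Delta(x)|^2\prod_i|a_i|^{2(m-h)}\,dT_1\,dT_2\,dL.$$

In the next four lemmas, $X$ is a real $h\times h$ matrix.

**Lemma 10.** Let $\ell\ge1$ and $1\le r\le h$ be integers. There is a set of volume $\gtrsim\delta^{h(h+r)/2}$ on which $\|X\|\lesssim1$ and $\|X^\ell\|\lesssim\delta^{\ell+1-h/r}$.

**Lemma 11.** Let $P_d(x)$ be the sum of all monomials of degree $d$ in $x_1,\dots,x_h$. If $d\ge1$, $0<\theta<1$ and $\theta\ne\tau/d$, then
$$\int_{x\in\mathbb C^h,\ |x_i|\le1}\min\Big\{1,\Big(\frac{\varepsilon}{|P_d(x)|}\Big)^{2\theta}\Big\}\,|\Delta(x)|^2dx\ \lesssim\ \varepsilon^{2\min\{\theta,\tau/d\}}.$$

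**Lemma 12.** If $\ell\in\{1,2\}$ or $(h,\ell)=(2,3)$, then $\|X^\ell\|^{-c}$ is locally integrable for $c<h^2/\ell$.

**Lemma 13.** Let $\ell\ge4$ and $t=\sqrt\ell$. Then $\mathrm{vol}\{\|X^\ell\|\le\varepsilon\}\lesssim\varepsilon^c$ for every
$$c<c_h:=\frac{(t+3)h^2}{2t^2(t+1)}-3h .$$

## 4 Proof of the Main Theorem

We first separate the true part of the chain from the redundant part.

*Proof of Theorem 3.* Let $(A^\circ,B^\circ)$ be a zero of $\Phi$. By the Assumption, $A^\circ B^\circ$ and $B^\circ A^\circ$ have exactly $H_0$ nonzero eigenvalues $y_i$, and the $y_i^k$ are distinct.

Consider all nearby real pairs $(A,B)$ with column sums $1$. Decompose $\mathbb R^M=E_1\oplus E_0$ and $\mathbb R^H=E_1'\oplus E_0'$ into spectral subspaces of $AB$ and $BA$. The index $1$ refers to the eigenvalues near the $y_i$, and the index $0$ to those near zero. These subspaces depend analytically on $(A,B)$, and $A,B$ respect the decompositions. The all-ones row is a left eigenvector with eigenvalue $1$, so it annihilates $E_0$ and $E_0'$.

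Choose adapted basis matrices $S,S'$, depending analytically on the respective decompositions, whose first column has sum $1$ and whose other columns have sum $0$. Then
$$A=S\begin{pmatrix}A_1&0\\0&U\end{pmatrix}S'^{-1},\qquad B=S'\begin{pmatrix}B_1&0\\0&V\end{pmatrix}S^{-1}.$$
The blocks $A_1,B_1$ are invertible. The column sum conditions say exactly that their first rows are $(1,0,\dots,0)$. Conversely, all nearby data of this form define a pair with these spectral subspaces. Thus the four subspaces and four blocks are analytic coordinates.

The derivative of $Y\mapsto Y^k$ at $A_1^\circ B_1^\circ$ has eigenvalues $ky_i^{k-1}$ and $(y_i^k-y_j^k)/(y_i-y_j)$, all nonzero. This map preserves the condition on the first row. We may therefore replace the coordinate $B_1$ by $Z=(A_1B_1)^k$. Now
$$(AB)^k=S\,\mathrm{diag}\big(Z,(UV)^k\big)\,S^{-1},$$
and $(UV)^k=0$ at the base point because $C_0^k$ has rank $H_0$.

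By spectral projection, $(E_1,E_0,Z,N)\mapsto S\,\mathrm{diag}(Z,N)S^{-1}$ has an analytic inverse near $C_0^k$. Hence
$$\Phi\asymp\|\xi\|^2+\|(UV)^k\|^2, \tag{3}$$
where $\xi$ is the displacement of $(E_1,E_0,Z)$. Its dimension is $H_0m+(H_0-1)m+H_0(H_0-1)=d_0$.

Finitely many such charts cover $\Phi^{-1}(0)$, so
$$\mathrm{vol}\{\Phi\le\varepsilon^2\}\lesssim\varepsilon^{d_0}\,\mathrm{vol}\{\|(UV)^k\|\le\varepsilon\}.$$
For the reverse inequality, repeat the last column of $A_0$ so that it occurs $h+1$ times, and split the last row of $B_0$ into $h+1$ equal rows. This gives a zero in the interior of $W$. Both factors have rank $H_0$, so its chart is centered at $U=V=0$. ∎

*Proof of Theorem 4.*

**Upper bound in (1).** Put $X=VU$, so that $(UV)^k=UX^{k-1}V$. For $U$ near $(I_h\ 0)^T$, we can use $X$ as a coordinate in place of the first $h$ columns of $V$. Lemma 10, with $\ell=k-1$ and $\varepsilon\asymp\delta^{k-h/r}$, gives
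$$2\rho\le \frac{h(h+r)}{2(k-h/r)}.$$

**Lower bound in (1).** Take $U,V$ complex and use Proposition 9(2). Replacing $b_i$ by $x_i=a_ib_i$ changes the density to
$$|\Delta(x)|^2\prod_i|a_i|^{2(m-h-1)}. \tag{4}$$
The $x_i$ are eigenvalues of $UV$, so $\|(UV)^k\|\le\varepsilon$ forces $|x_i|\le\varepsilon^{1/k}$. The complex volume is therefore $\lesssim\varepsilon^{2\tau/k}$. Proposition 7 gives $2\rho\ge\tau/k$.

**Part (a).** We keep the same complex coordinates. For $j\ge h$, consider the following entry of $Q_1^*(UV)^jQ_1$:
$$f_j=\big((T_1T_2)^{j-1}T_1L\big)_{11}.$$
Fix $T_1$ and $b$, and regard $f_j$ as a polynomial in $L$ and the strictly upper entries of $T_2$. Order these variables starting with
$$L_{h1},\ (T_2)_{12},\ (T_2)_{23},\ \dots,\ (T_2)_{h-1,h}.$$
Each term of $f_j$ follows a nondecreasing sequence of indices, so it is squarefree. A term containing all the listed variables contains no others.

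We compute the coefficient of that monomial. It uses $h-1$ of the $j-1$ factors $T_2$ off the diagonal. If $n_i$ of the remaining factors contribute $b_i$, then $n_i+1$ factors $T_1$ contribute $a_i$. Summing over $\sum n_i=j-h$ shows that the leading coefficient is
$$a_1\cdots a_h\,P_{j-h}(x),$$
which is nonzero almost everywhere.

Let $\theta>0$, $\sigma\ge0$ and $\theta+\sigma<1$. Bound the indicator of $|f_k|\le\varepsilon$ by either $1$ or $(\varepsilon/|f_k|)^{2\theta}$. Since $P_0=1$, Hölder's inequality and Proposition 8 give
$$\int_{|f_k|\le\varepsilon}|f_h|^{-2\sigma}\ \lesssim\ \prod_i|a_i|^{-2(\theta+\sigma)}\ \min\Big\{1,\Big(\frac\varepsilon{|P_{k-h}(x)|}\Big)^{2\theta}\Big\}.$$
Integrate against (4). The integrals over the $a_i$ converge because $m>h$ and $\theta+\sigma<1$. Lemma 11 bounds the integral over $x$. By Proposition 7, for real $U,V$ and $\theta\neq\tau/(k-h)$,
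$$\int_{\|(UV)^k\|\le\varepsilon}\|(UV)^h\|^{-\sigma}\,dU\,dV\ \lesssim\ \varepsilon^{\min\{\theta,\ \tau/(k-h)\}}. \tag{5}$$

The condition $k\ge h(h+3)/2$ means $\tau/(k-h)\le1$. Taking $\sigma=0$ and $\theta\to1$ gives $2\rho\ge\tau/(k-h)$. This matches the term $r=1$ in (1).

If the inequality on $k$ is strict, we can take $\theta>\tau/(k-h)$. Then (5) has the exact exponent and no logarithm, so the multiplicity is $1$.

Finally, suppose $h<k<h(h+3)/2$. Then $h\ge2$ and $2(h+2)(k-h)<(h+1)(2k-h)$. Thus the term $r=2$ in (1) is strictly smaller than the term $r=1$.

**Part (b).** Let $s(\cdot)$ denote the $h$-th singular value. For real $U,V$, any function $\psi\ge0$, and $0\le\gamma<m-2h+1$, we claim that
$$\iint\big(s(U)^{-\gamma}+s(V)^{-\gamma}\big)\psi(VU)\,dU\,dV\lesssim\int\psi(X)\,dX, \tag{6}$$
where $X$ ranges over a sufficiently large ball.

Put $J=\det(U^TU)^{1/2}$. Integration over $V$ gives a factor $\lesssim J^{-h}$, and $s(U)\gtrsim J$. By Gram–Schmidt, $J^{-h-\gamma}$ is locally integrable when $h+\gamma<m-h+1$. The term with $s(V)$ is symmetric, so (6) follows.

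Now
$$\|(UV)^k\|^{-c}\le\big(s(U)^{-2c}+s(V)^{-2c}\big)\,\|(VU)^{k-1}\|^{-c}.$$
By (6) and Lemma 12, this is integrable for $0<c<h^2/(k-1)$. The term $r=h$ in (1) gives the reverse inequality.

**Part (c).** We have $\|(VU)^{k+1}\|\lesssim\|(UV)^k\|$. The lower bound follows from (6) with $\gamma=0$ and Lemma 13 with $\ell=k+1$.

With $u=h/r$, the terms in (1) are $h^2(u+1)/(4u(k-u))$. The values of $u$ become dense in $[1,k)$ as $h\to\infty$. The minimum over this interval is $h^2/(4(t-1)^2)$, attained at $u=t-1$. The ratio of the two coefficients is
$$1+\frac{5t-3}{(t+3)(t-1)^2}\le1+\frac5{t^2-1}=1+\frac5k.\qquad∎$$

*Proof of Theorem 6.* Choose $\tau/(k-h)<\theta<1$ and $0<\sigma<1-\theta$. In the charts of (3) we have $D_h\gtrsim\|(UV)^h\|$, because the other block is invertible. Hence (5) and Theorem 3 give, for $\varepsilon$ at most some $\varepsilon_0>0$,
$$\int_{\Phi\le\varepsilon^2}D_h^{-\sigma}\lesssim\varepsilon^{2\lambda},\qquad\mathrm{vol}\{\Phi\le\varepsilon^2\}\asymp\varepsilon^{2\lambda}. \tag{7}$$

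Expand the log likelihood ratio to second order in the entries of $(AB)^k$. Its linear term is $O_p(1)\sqrt{n\Phi}$. With probability tending to one, its remainder is comparable to $-n\Phi$. Uniformly on $W$, it therefore lies between $-C_1n\Phi-O_p(1)$ and $-C_2n\Phi+O_p(1)$, with $C_1,C_2>0$.

It follows that the posterior concentrates near $\Phi^{-1}(0)$. On that set $UV$ is nilpotent of rank at most $h$, so $D_{h+1}=0$. This proves the first claim.

By (7), the posterior mean of $D_h^{-\sigma}1_{\{\Phi\le\varepsilon_0^2\}}$ is at most $O_p(1)\,n^{-\lambda}/n^{-\lambda}=O_p(1)$. Markov's inequality proves the second claim. ∎

## 5 Discussion

### 5.1 Tightness of the Upper Bound

Taking $r=\lceil h/\sqrt k\rceil$ shows that the two sides of (1) differ by a factor of at most $(\sqrt k+1)/(\sqrt k-1)$, uniformly in $h$ and $M$. For $h\le2$ and $m\ge12$, parts (a) and (b) give $\rho=\bar\rho$ at every lag $k\ge2$.

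We have not determined $\rho$ outside the cases (a) and (b), and equality with $\bar\rho$ can fail there.

**Remark 14.** If $(h,k)=(4,5)$, then $\rho\le15/8<21/11=\bar\rho$.

*Proof.* Consider $4\times4$ matrices $X$ for which $e_1,e_2,Xe_1,Xe_2$ is close to the standard basis. In that basis, $X$ has block companion form with two free $2\times2$ blocks. These blocks and the first two columns of $X$ are coordinates. Write the companion form as
$$\begin{pmatrix}0&\delta^2G_1\\ I&\delta G_2\end{pmatrix}=\delta\,\Gamma Y\Gamma^{-1},\qquad Y=\begin{pmatrix}0&G_1\\ I&G_2\end{pmatrix},\quad \Gamma=\mathrm{diag}(\delta I,I).$$
The rescaling has Jacobian $\delta^{12}$. By Cayley–Hamilton, $Y^4$ is scalar when
$$\operatorname{tr}G_2=0,\qquad\operatorname{tr}G_1=\det G_2,\qquad\operatorname{tr}(G_1G_2)=0.$$
For $G_2\ne0$ these equations define a manifold of codimension $3$. Within distance $\delta$ of a compact piece of it, $\|X^4\|\lesssim\delta^4$. The resulting set of $X$ has volume $\gtrsim\delta^{15}$. As in the proof of (1), $2\rho\le15/4$. ∎

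### 5.2 Robustness of the Result for Other Distributions

Theorems 3 and 4 concern only $\Phi$. They therefore apply to the Gaussian regression model of [1, Section 5.3], with $AB$ replaced by $(AB)^k$. The Assumption is used to isolate the regular coordinates in (3). We have not treated true chains that violate it.

### 5.3 Application to Model Selection

At lag $1$, the formula of [2] gives $\rho=(4mh-h^2)/8$ for even $h$, with $1/8$ added for odd $h$. For $h=2$ and $m\ge12$, the complete list is as follows.

| $k$ | $1$ | $2$ | $3$ | $4$ | $k\ge5$ |
|---|---|---|---|---|---|
| $\rho$ | $m-\frac12$ | $2$ | $1$ | $\frac23$ | $\frac{3}{2(k-2)}$ |

At lag $1$, the cost of redundant states grows with the number of visible states. Skipping one observation removes that growth. Redundant states then cost little in prediction, but the marginal likelihood also rejects them slowly. A criterion such as sBIC [16] should use the RLCT for the actual lag.

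### 5.4 Novelty of Proof and Method to Find RLCT

Schur decompositions respect matrix powers, so they can replace the factor-by-factor normal forms of earlier work. Part (a) reduces a whole matrix power to one symmetric polynomial of its eigenvalues. Part (c) uses logarithmic capacity to treat all clusterings of the eigenvalues at once. No explicit resolution is needed.

## 6 Conclusion

We determined the Bayesian learning curve of SMF for a generic Markov chain observed at any lag $k\ge h(h+3)/2$, and bounded it for the other lags. Above this threshold, the posterior uses the redundant hidden states to build the longest transient memory that the model allows. The exact RLCT at intermediate lags remains open in general.

## Appendix: Proof of Lemmas

*Proof of Lemma 10.* Consider the box of real upper triangular matrices with
$$T_{ii}\in[2i\delta,(2i+1)\delta],\qquad |T_{ij}|\le\delta^{\max\{0,\,1-(j-i)/r\}}\quad(i<j).$$
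Define $Y$ by $T_{ij}=\delta^{1-(j-i)/r}Y_{ij}$. Then $Y$ is bounded and $T$ is a diagonal conjugate of $\delta Y$. Hence
$$(T^\ell)_{ij}=\delta^{\ell-(j-i)/r}(Y^\ell)_{ij}.$$
The entries with $j-i\le h-r$ already satisfy the required bound. For $1\le e<r$, there are $r-e$ entries with $j-i=h-r+e$. On these we impose $|(Y^\ell)_{ij}|\le\delta^{e/r}$.

Choose the columns from left to right. Given the diagonal and the earlier columns, the conditions on column $j$ have the form $|L_i|\le\eta_i$. Here the $L_i$ are linear forms in its off-diagonal entries, bounded on their box.

These conditions retain a fraction $\gtrsim\prod\eta_i$ of that box. Indeed, divide the half-size box into $O(\prod\eta_i^{-1})$ cells on which each $L_i$ varies by at most $\eta_i$. Then translate the largest cell so that one of its points is the origin.

By Proposition 9(1), the orthogonal conjugates of the retained matrices have volume $\gtrsim\delta^\gamma$, where
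$$\gamma=\tau+\sum_{e=1}^{r-1}\Big[(h-e)\Big(1-\frac er\Big)+(r-e)\frac er\Big]=\tau+\frac{h(r-1)}2=\frac{h(h+r)}2.\qquad∎$$

*Proof of Lemma 11.* Use the coefficients of $\chi(y)=\prod(y-x_i)$ as coordinates. The measure $|\Delta|^2dx$ becomes a multiple of Lebesgue measure. We claim that $P_d$ and its gradient have no common zero, except possibly $\chi=y^h$.

Put $D=d+h-1$ and write $y^D=\chi Q+f$ with $\deg f<h$. The coefficient of $y^{h-1}$ in $f$ is the divided difference of $y^D$ at $x_1,\dots,x_h$, which is $P_d(x)$. Varying $\chi$ in a direction $\psi$ changes $f$ to first order by $-(\psi Q\bmod\chi)$. If $Q\bmod\chi$ is nonzero of degree $j$, then $\psi=y^{h-1-j}$ changes this coefficient.

At a common zero we therefore have $\chi^2\mid y^D-f$ and $\deg f\le h-2$. Differentiating, as in the proof of the polynomial abc theorem, gives
$$\chi\ \big|\ D(y^D-f)-y(y^D-f)'=yf'-Df.$$
The last polynomial has degree less than $h$, so it vanishes. Since $\deg f<D$, we get $f=0$ and $\chi=y^h$. This proves the claim.

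Consequently $|P_d|^{-2\theta}|\Delta|^2$ is integrable on $\{1/2\le\max|x_i|\le1\}$. By homogeneity, the shell $\{2^{-j-1}\le\max|x_i|\le2^{-j}\}$ contributes
$$\lesssim2^{-2\tau j}\min\{1,(2^{dj}\varepsilon)^{2\theta}\}.$$
Summing over $j\ge0$ proves the lemma. ∎

*Proof of Lemma 12.* The case $\ell=1$ is clear.

For $\ell=2$, use the complex Schur form. The entry $(T^2)_{ij}$ equals $(x_i+x_j)T_{ij}$ plus terms in entries closer to the diagonal. Integrating in order of decreasing $j-i$, the condition $\|T^2\|\le\varepsilon$ gives a factor $\lesssim\prod_{i<j}(\varepsilon/|x_i+x_j|)^{2\theta}$ for any $0<\theta<1$. With $x=\sqrt\varepsilon\,y$, the complex volume is
$$\lesssim\varepsilon^{\tau+\theta h(h-1)/2}\int_{|y_i|\le1}\Big|\prod_{i<j}\frac{y_i-y_j}{y_i+y_j}\Big|^{2\theta}dy.$$
By Schur's identity, the product is the Pfaffian of $\big((y_i-y_j)/(y_i+y_j)\big)$, after adjoining $y_{h+1}=0$ if $h$ is odd. The factors in each term of the Pfaffian involve disjoint pairs of variables, so the integral converges. The exponent tends to $h^2$ as $\theta\to1$, and Proposition 7 applies.

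For $(h,\ell)=(2,3)$, put $u=\operatorname{tr}X$ and $v=u^2-\det X$. Then $X^3=vX-u(u^2-v)I$. Near a nonzero nilpotent matrix, $u,v$ are part of a coordinate system and $\|X^3\|\asymp|v|+|u|^3$. This gives integrability away from the origin for $c<4/3$. The radial integral $\int_0^1s^{3-3c}ds$ converges in the same range. ∎

*Proof of Lemma 13.* Let $v_h(\varepsilon)$ be the volume of the complex matrices with $\|X\|\le1$ and $\|X^\ell\|\le\varepsilon$. By homogeneity and Proposition 7, it suffices to prove $v_h\lesssim\varepsilon^{2c}$ for $c<c_h$. Put
$$\delta=\varepsilon^{1/\ell},\qquad\beta=\frac2{t+1},\qquad\text{so that}\qquad c_h=\frac{(1+\beta)h^2}{2\ell}-3h.$$
We use induction on $h$. The claim is trivial for $h\le3\ell$, since then $c_h\le0$. Let $h>3\ell$. The eigenvalues satisfy $|x_i|\le\delta$, and we may assume that they are distinct.

For a matrix $Y$ with singular values $s_i$, put $\langle Y\rangle=\prod_i\max\{1,s_i\}$. This is comparable to the largest modulus of a minor of $Y$, including the empty minor $1$. In particular, a bounded perturbation of $Y$ changes it by a bounded factor. Define
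$$R(X,y)=\varepsilon^{-1}\sum_{i=0}^{\ell-1}y^{\ell-1-i}X^i .$$
For a Schur form $T$ of $X$, let $T'$ be its leading $(h-1)\times(h-1)$ block. Consider the condition
$$\prod_{i<h}|x_h-x_i|\le\delta^{(1+\beta)h}\,\langle R(T',x_h)\rangle. \tag{8}$$

**Case 1: some ordering of the eigenvalues satisfies (8).** Let $b$ be the last column of $T$ above the diagonal. The corresponding part of $T^\ell$ is $\varepsilon R(T',x_h)b$. The admissible $b$ therefore have volume $\lesssim\langle R(T',x_h)\rangle^{-2}$. By (8) and Proposition 9(1), this case has volume $\lesssim\delta^{2(1+\beta)h}v_{h-1}(\varepsilon)$. This suffices, because $c_{h-1}+(1+\beta)h/\ell\ge c_h$.

**Case 2: no ordering satisfies (8).** We bound the minors of $R(X,y)$ near the eigenvalues, transfer the bounds to $y=2\delta$, and apply Proposition 8.

Any eigenvalue can be placed last. The matrix $R(T,x_h)$ is block triangular, and its last column is $O(1/\varepsilon)$. Hence, for every $i$,
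$$\langle R(X,x_i)\rangle\lesssim\varepsilon^{-1}\delta^{-(1+\beta)h}\prod_{j\ne i}|x_i-x_j|.$$
Let $E$ be the union of the closed discs of radius $\varepsilon$ about the $x_i$. On each disc, $R(X,y)$ varies by $O(1)$. Thus
$$\langle R(X,y)\rangle\lesssim\varepsilon^{-2}\delta^{-(1+\beta)h}\prod_{i}\max\{|y-x_i|,\varepsilon\}\qquad(y\in E). \tag{9}$$

Let $\kappa$ be the logarithmic capacity of $E$ and $\nu$ its equilibrium measure. Since $E\subset\{|y|\le2\delta\}$, we have $\omega:=\kappa/\delta\le2$. We use two standard facts [17]:

- The maximum of $\iint\log|y-y'|$ over probability measures on $E$ is $\log\kappa$.
- We have $\int\log|y-z|\,d\nu(y)\ge\log\kappa$ for all $z$, with equality on $E$ outside a polar set (Frostman's theorem).

Apply the first fact to the average of the uniform measures on the $h$ boundary circles. By subharmonicity,
$$|\Delta(x)|^2\le\varepsilon^{-h}\kappa^{h^2}. \tag{10}$$
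The function $\log\max\{|y-x_i|,\varepsilon\}$ is the average of $\log|y-z|$ over the $i$-th circle. Polar sets have zero arc length, so its $\nu$-integral is $\log\kappa$.

Let $\phi(y)$ be a nonzero $j\times j$ minor of $R(X,y)$. It has degree at most $j(\ell-1)$. Each of its roots $z$ satisfies
$$\log|2\delta-z|\le\int\log|y-z|\,d\nu(y)+\log(6/\omega).$$
For $|z|\le4\delta$ this follows from Frostman's inequality. For $|z|>4\delta$ it follows from $|2\delta-z|\le3|y-z|$ on $E$. Summing over the roots and using (9), we obtain
$$|\phi(2\delta)|\lesssim\varepsilon^{-2}\delta^{-\beta h}\omega^{h-j(\ell-1)}. \tag{11}$$

Now $(2\delta I-X)R(X,2\delta)=2^\ell I-X^\ell/\varepsilon$, and the right side has an inverse of norm at most $1$. So the $j\times j$ minors of $(2\delta I-T)^{-1}$ also satisfy (11). Let $g_j$ be the minor of $2\delta I-T$ with rows $1,\dots,h-j$ and columns $j+1,\dots,h$. Jacobi's complementary minor formula and $|\det(2\delta I-T)|\le(3\delta)^h$ give
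$$|g_j|\lesssim\varepsilon^{-2}\delta^{(1-\beta)h}\omega^{h-j(\ell-1)}. \tag{12}$$

Put $r=\lfloor h/(t-1)\rfloor-1$, so that $1\le r<h$. Fix the diagonal of $T$, which fixes $\omega$. Order the strictly upper entries row by row, from left to right. The leading term of $g_j$ is $\pm\prod_iT_{i,i+j}$. Hence $g_1\cdots g_r$ has a squarefree leading monomial with coefficient $\pm1$.

By Propositions 8 and 9(1), together with (10) and (12), Case 2 has volume
$$\lesssim\sup_{0<\omega\le2}\ \varepsilon^{-5h}\,\delta^{h^2+2\theta(1-\beta)hr}\,\omega^{h^2+\theta\{2hr-(\ell-1)r(r+1)\}}$$
for every $0<\theta<1$. The exponent of $\omega$ is non-negative, because
$$(\ell-1)r(r+1)\le(t+1)hr\le h^2+2hr.$$
Also, $r\ge h/(t-1)-2$ gives $2(1-\beta)hr\ge\beta h^2-4h$. Letting $\theta\to1$, the volume is $\lesssim\varepsilon^{2c}$ whenever
$$c<\frac{(1+\beta)h^2-4h}{2\ell}-\frac{5h}2.$$
Since $\ell\ge4$, this includes every $c<c_h$. ∎
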